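\documentclass[onecolumn,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Rn}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Reg}{\mathbf{Reg}}
\newcommand{\nab}{\boldsymbol{\nabla}}
\newcommand{\bpi}{\boldsymbol{\pi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\Hm}[1]{\mathbf{H}^{(#1)}}
\def\ba{\mathbf{a}} \def\bb{\mathbf{b}} \def\e{\mathbf{e}} \def\bv{\mathbf{v}}
\def\w{\mathbf{w}} \def\x{\mathbf{x}} \def\y{\mathbf{y}} \def\z{\mathbf{z}}
\def\A{\mathbf{A}} \def\B{\mathbf{B}} \def\C{\mathbf{C}} \def\E{\mathbf{E}}
\def\F{\mathbf{F}} \def\I{\mathbf{I}} \def\M{\mathbf{M}} \def\N{{\mathbf{N}}}
\def\bP{{\mathbf{P}}} \def\bS{\mathbf{S}} \def\U{\mathbf{U}} \def\V{\mathbf{V}}
\def\W{\mathbf{W}}
\def\ux{\underline{\mathbf{x}}} \def\us{\underline{\mathbf{s}}}
\def\uM{\underline{\mathbf{M}}} \def\uL{\underline{\mathbf{L}}}

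\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of the Dynamic Regret Bound\\ for Generalized Gradient Tracking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This work revisits the Generalized Gradient Tracking (GGT) framework of Sharma and Rajawat for decentralized online learning. Their main result states that, when a linear matrix inequality is feasible, the dynamic regret is of the order of the smaller of two quantities: the cumulative variation of the problem and its cumulative squared variation. We give a short, self-contained proof. A single recursion yields both bounds, so that neither the iterates nor the gradients have to be bounded along the way. The required co-coercivity property reduces to one inequality, and the motion of the fixed point is controlled by the matrix inequality itself. No assumption is added and the explicit regret constants are no larger. The proof also restores an initialization term without which one of the original explicit bounds is false.
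\end{abstract}

\section{Introduction}
Networks that learn from streaming data face a moving target. Each node sees only its own loss, the losses change from round to round, and the nodes must follow the minimizer of their average while talking only to their neighbors. The usual measure of success is the dynamic regret, which charges the network for its excess loss over the best decision of each round.

Many algorithms for this task descend from static methods that either correct decentralized gradient descent \cite{extra,nids} or track the average gradient \cite{diging,quli}. Sharma and Rajawat \cite{ggt} placed the online versions of both kinds in one family, called Generalized Gradient Tracking (GGT). Their main result \cite[Theorems 2--3, Corollary 5]{ggt} is that feasibility of a linear matrix inequality (LMI) implies
\begin{equation}\label{goal}
\Reg^K=\cO\big(1+\min\{C_K+D_K,\;C_{K,2}+D_{K,2}\}\big).
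\end{equation}
Here $C_K$ and $D_K$ add up the movements of the optimum and of the local gradients at the optimum, while $C_{K,2}$ and $D_{K,2}$ add up their squares. The argument in \cite{ggt}, which is the only proof of this result that we know of, derives a contraction from the LMI and then treats the two entries of the minimum separately. For the first entry, it bounds the tracking error uniformly in time, deduces a gradient bound, linearizes the loss, and sums the errors.

We keep the contraction and shorten the rest in three ways. First, the argument for the first entry is removed altogether. It assumes bounded variations, and under that assumption the squared bound already implies it, with a better constant. Second, the matrix co-coercivity property, obtained in \cite{ggt} through four auxiliary lemmas, is proved in one step. Third, the motion of the fixed point is bounded by substituting the difference of two fixed points into the LMI, so that no formula for the fixed point is needed. What remains is one lemma, one theorem, and one corollary, whose proofs use only elementary facts about convex functions.

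Sec.~\ref{secprob} sets up the problem and reviews the earlier work, and Sec.~\ref{secunif} recalls the algorithm. The proof occupies Secs.~\ref{secprelim} and \ref{secmain}, and Sec.~\ref{secconc} closes the paper. The Appendix shows that one explicit bound of \cite{ggt} needs a correction, which does not affect \eqref{goal}.

\textit{Notations}: Bold letters stand for vectors and matrices, $\one$ is the all-one vector, and $\otimes$ is the Kronecker product. We write $\norm{\cdot}$ for the Euclidean and spectral norms, $\norm{\e}_\bP^2=\e^\T\bP\e$, and $\mathrm{cond}(\bP)=\lambda_{\max}(\bP)/\lambda_{\min}(\bP)$. A list of vectors in parentheses is stacked into a column. Results of \cite{ggt} are numbered as in its arXiv version.

\section{Problem Formulation}\label{secprob}
In round $k\ge1$, each of $n$ nodes chooses an action $\x_i^k\in\Rn^d$ and then observes the gradient $\nabla f_i^k(\x_i^k)$ of its local loss. Let $f^k=\frac1n\sum_i f_i^k$ have minimizer $\x^{k,\star}$. The dynamic regret is
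\[
\Reg^K=\frac1n\sum_{k=1}^K\sum_{j=1}^n\big(f^k(\x_j^k)-f^k(\x^{k,\star})\big).
\]
For $\ux=(\x_1,\dots,\x_n)\in\Rn^{nd}$, let $\phi^k(\ux)=\sum_i f_i^k(\x_i)$. With $\ux^k=(\x_1^k,\dots,\x_n^k)$ and $\ux^{k,\star}=\one\otimes\x^{k,\star}$, the stacked local gradients are $\nab^k=\nabla\phi^k(\ux^k)$ and $\nab^{k,\star}=\nabla\phi^k(\ux^{k,\star})$. The variation of the problem is measured by
\[
C_{K,p}=\sum_{k=2}^K\norm{\x^{k,\star}-\x^{k-1,\star}}^p,\qquad
D_{K,p}=\sum_{k=2}^K\norm{\nab^{k,\star}-\nab^{k-1,\star}}^p,
\]
where the index $p$ is omitted when $p=1$.

\subsection{Review of analyses for static optimization}
Lessard, Recht, and Packard \cite{lrp} showed how an LMI, combined with a quadratic constraint on the gradient, certifies linear convergence. Sundararajan, Hu, and Lessard \cite{shl} carried this over to decentralized algorithms by restricting the LMI to an invariant subspace. Our contraction step \eqref{contract} is their argument, as adapted in \cite{ggt}. The factored form \eqref{qdef} of the constraint also follows \cite{lrp}.

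The constraint itself is a version of the Baillon--Haddad theorem \cite{bh}. Its connection with two convex functions that add up to a quadratic goes back to Moreau; see \cite{bc}. Our proof of Lemma~\ref{coco} is a symmetric arrangement of the four-point argument that underlies \cite[Theorem 2.1.5]{nesterov} and \cite{ww}. The arrangement produces the matrix-weighted inequality directly in the form required by the LMI.

\subsection{Review of analyses for online learning}
Mokhtari et al.\ \cite{mokhtari} obtained a path-length regret bound by combining a contraction with the drift of the optimum. The squared path length was introduced in \cite{zhang17}, and bounds of that type with one gradient per round appear in \cite{zhao,chang}. For decentralized gradient tracking, \cite{doco} derives a path-length bound by first proving that the tracking error and the gradients stay bounded, which is also the route taken in \cite{ggt}. LMI-based bounds for centralized online methods are developed in \cite{syed,jakob}, using LMIs different from the one considered here.

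Our recursion \eqref{rec} is of this standard kind. The splitting that it uses is Young's inequality, as in \cite{ggt,syed}, with the weight set by $\rho$. Table~\ref{tabsteps} records which steps of \cite{ggt} are kept.

\begin{table}[ht]
\centering
\caption{Steps in the two proofs of \eqref{goal}}\label{tabsteps}
\begin{tabular}{|l|l|l|}
\hline
\textbf{Step} & \textbf{In \cite{ggt}} & \textbf{This work}\\ \hline
Co-coercivity & Lemma 1, via Lemmas 4--7 & One inequality, \eqref{chain}\\
Contraction & Theorem 1 & Same argument, \eqref{contract}\\
Uniform bound on the tracking error & Corollary 1 & Not needed\\
Uniform bound on the gradients & Corollary 2 & Not needed\\
Sum of the errors & Lemma 3, first part & Not needed\\
Regret through linearization & Theorem 3 & Not needed\\
Sum of the squared errors, and regret & Lemma 3, second part; Theorem 2 & One recursion, \eqref{rec}\\
Motion of the fixed point & Lemma 2, for the listed fixed points & One substitution, \eqref{drift}, for any fixed points\\ \hline
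\end{tabular}
\end{table}

\section{Unified Algorithm}\label{secunif}
A GGT algorithm is specified by matrices $\Hm1,\dots,\Hm5\in\Rn^{nd\times nd}$, whose sparsity reflects the network, and $\Hm6,\Hm7,\Hm8\in\Rn^{d\times nd}$. It updates the actions and an auxiliary vector by
\begin{equation}\label{ggt}
\begin{aligned}
\ux^k&=\Hm1\ux^{k-1}+\Hm2\us^{k-1},\\
\us^k&=\Hm3\ux^{k-1}+\Hm4\us^{k-1}+\Hm5(\nab^{k-1}-\nab^k),
\end{aligned}
\end{equation}
starting from a point with $\Hm6\ux^0+\Hm7\us^0+\Hm8\nab^0=\zero$. The definition of the family includes the relations
\begin{equation}\label{relations}
\Hm6\Hm1+\Hm7\Hm3=\Hm6,\quad \Hm6\Hm2+\Hm7\Hm4=\Hm7,\quad \Hm7\Hm5=\Hm8.
\end{equation}

The eight variants tabulated in \cite{ggt} fall into the two rows of Table~\ref{tabvar}. In the first row, $\W\one=\V\one=\one$, $\bpi^\T\W=\bpi^\T\V=\bpi^\T$, and $\bpi^\T\U=c\one^\T$. This row contains D-EXTRA ($\bpi=\one$, $\U=\eta\I$) and D-NIDS ($\bpi=\one$, $\V=\frac12(\I+\W)$, $\U=\eta\V$). It also contains D-PGPDA, for which $\W$ is the random-walk matrix of the graph, $\V=\frac12(\I+\W)$, $\bpi=\E\one$, and $\U=\frac\eta2\E^{-1}$, with $\E$ the degree matrix. In the second row $\W$ is doubly stochastic. That row is the optimized GGT (oGGT) algorithm, and particular values of $\eta_1,\dots,\eta_4$ give D-GE, D-ATC-GT, D-GT, and DOO-GT. Both rows satisfy \eqref{relations}.

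\begin{table}[ht]
\centering
\caption{The variants of GGT (each $\Hm{\ell}$ is the entry shown, Kronecker multiplied by $\I_d$)}\label{tabvar}
\def\arraystretch{1.4}
\begin{tabular}{|l|c|c|c|c|c|c|c|c||c|}
\hline
 & $\Hm1$ & $\Hm2$ & $\Hm3$ & $\Hm4$ & $\Hm5$ & $\Hm6$ & $\Hm7$ & $\Hm8$ & $\us^{k,\star}$\\ \hline
Correction & $\zero$ & $\I$ & $-\V$ & $\I+\W$ & $\U$ & $-\bpi^\T$ & $\bpi^\T$ & $c\one^\T$ & $\ux^{k,\star}$\\
Tracking & $\W$ & $\eta_1\I+\eta_2\W$ & $\zero$ & $\W$ & $\eta_3\I+\eta_4\W$ & $\zero$ & $\one^\T$ & $(\eta_3+\eta_4)\one^\T$ & $\zero$\\ \hline
\end{tabular}
\end{table}

\section{Regret Rate Analysis}\label{secregret}
The first two subsections restate the hypotheses of \cite{ggt}, and the next two contain the proof.

\subsection{Assumptions}
\begin{assumption}\label{a1}
\textit{Curvature}: Each $f_i^k:\Rn^d\to\Rn$ has an $L_i$-Lipschitz gradient, and $f_i^k(\x)-\frac12\x^\T\M_i\x$ is convex. The symmetric matrices $\M_i$ satisfy $\sum_i\M_i\succ0$, and each $L_i\I-\M_i$ is invertible.
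\end{assumption}
The invertibility is needed, here as in \cite{ggt}, to write down the LMI. The function $\frac{L_i}{2}\norm{\x}^2-f_i^k(\x)$ is convex, because its gradient is monotone by the Cauchy--Schwarz inequality. Hence, with $L=\frac1n\sum_iL_i$, the function $\frac L2\norm{\x-\x^{k,\star}}^2-f^k(\x)$ is convex. It is stationary, and so minimal, at $\x^{k,\star}$, which gives
\begin{equation}\label{smooth}
f^k(\x)-f^k(\x^{k,\star})\le\tfrac L2\norm{\x-\x^{k,\star}}^2 .
\end{equation}
The remaining two assumptions enter only in Corollary~\ref{final}.
\begin{assumption}\label{a2}
\textit{Bounded variations}: $\norm{\x^{k,\star}-\x^{k-1,\star}}\le\sigma_1$ for $k\ge2$.
\end{assumption}
\begin{assumption}\label{a3}
\textit{Bounded gradient variations}: $\norm{\nabla f_i^k(\x^{k,\star})-\nabla f_i^{k-1}(\x^{k-1,\star})}\le\sigma_2$ for all $i$ and $k\ge2$.
\end{assumption}

\subsection{Compact Form}
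Let $\z^k=(\ux^{k-1},\us^{k-1},\nab^{k-1})$ and
\[
\A=\begin{bmatrix}\Hm1&\Hm2&\zero\\ \Hm3&\Hm4&\Hm5\\ \zero&\zero&\zero\end{bmatrix},\quad
\B=\begin{bmatrix}\zero\\-\Hm5\\ \I\end{bmatrix},\quad
\begin{aligned}\C&=\begin{bmatrix}\Hm1&\Hm2&\zero\end{bmatrix},\\
\F&=\begin{bmatrix}\Hm6&\Hm7&\Hm8\end{bmatrix}.\end{aligned}
\]
The relations \eqref{relations} say that $\F\A=\F$ and $\F\B=\zero$, and the initialization says that $\F\z^1=\zero$. Thus \eqref{ggt} gives, for all $k\ge1$,
\begin{equation}\label{state}
\z^{k+1}=\A\z^k+\B\nab^k,\qquad \C\z^k=\ux^k,\qquad \F\z^k=\zero .
\end{equation}
As in \cite[Sec.~IV-B]{ggt}, the analysis concerns algorithms for which the optimum of each round corresponds to a fixed point $\z^{k,\star}$:
\begin{equation}\label{fixed}
\z^{k,\star}=\A\z^{k,\star}+\B\nab^{k,\star},\qquad \C\z^{k,\star}=\ux^{k,\star},\qquad \F\z^{k,\star}=\zero .
\end{equation}
The first two equations force the first block of $\z^{k,\star}$ to be $\ux^{k,\star}$. Both rows of Table~\ref{tabvar} satisfy \eqref{fixed} with $\z^{k,\star}=(\ux^{k,\star},\us^{k,\star},\nab^{k,\star})$, since $\W\one=\V\one=\one$ and $\sum_i\nabla f_i^k(\x^{k,\star})=\zero$.

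Next, let $\uM=\mathrm{Diag}(\{\M_i\})$, $\uL=\mathrm{Diag}(\{L_i\I_d\})$, and $\N=\uL-\uM$. These block diagonal matrices commute, so
\begin{equation}\label{qdef}
q(\y,\bv):=2(\bv-\uM\y)^\T\N^{-1}(\uL\y-\bv)
=\begin{bmatrix}\y\\ \bv\end{bmatrix}^\T\bS\begin{bmatrix}\y\\ \bv\end{bmatrix},\qquad
\bS=\begin{bmatrix}-2\uL\N^{-1}\uM&\N^{-1}(\uL+\uM)\\ \N^{-1}(\uL+\uM)&-2\N^{-1}\end{bmatrix}.
\end{equation}
The matrix $\bS$ is the one called $\M$ in \cite[Theorem 1]{ggt}. The LMI of that theorem asks for $\bP\succ0$ and $\lambda\ge0$ that make a quadratic form nonpositive on the null space of $[\F\ \ \zero]$. Written out, it reads
\begin{equation}\label{lmi}
\norm{\A\e+\B\bv}_\bP^2+\lambda\,q(\C\e,\bv)\le\rho^2\norm{\e}_\bP^2
\qquad\text{for all $\bv$ and all $\e$ with $\F\e=\zero$.}
\end{equation}
Given such a $\bP$, define the tracking error and the track length of the fixed point by
\[
\varepsilon_k=\norm{\z^k-\z^{k,\star}}_\bP,\qquad
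W_{K,p}=\sum_{k=2}^K\norm{\z^{k,\star}-\z^{k-1,\star}}_\bP^p,\qquad W_K=W_{K,1}.
\]

\subsection{Preliminary Results}\label{secprelim}
Only one preliminary result is needed: gradient increments make $q$ nonnegative.

\begin{lemma}\label{coco}
Under Assumption~\ref{a1}, if $\ux,\y\in\Rn^{nd}$ and $\bv=\nabla\phi^k(\ux+\y)-\nabla\phi^k(\ux)$, then $q(\y,\bv)\ge0$.
\end{lemma}
\begin{IEEEproof}
Let $r(\w)=\phi^k(\ux+\w)-\phi^k(\ux)-\nabla\phi^k(\ux)^\T\w$. The functions
\[
g(\w)=r(\w)-\tfrac12\w^\T\uM\w,\qquad h(\w)=\tfrac12\w^\T\uL\w-r(\w)
\]
are convex and vanish at $\zero$ together with their gradients. So they are nonnegative, and each is at most their sum $\frac12\w^\T\N\w$. Define $\ba$ and $\bb$ by
\[
\N\ba=\nabla g(\y)=\bv-\uM\y,\qquad \N\bb=\nabla h(\y)=\uL\y-\bv .
\]
Then $\ba+\bb=\y$ and $q(\y,\bv)=2\ba^\T\N\bb$. The tangent inequalities at $\y$ read $g(\y)\le g(\ba)+\ba^\T\N\bb$ and $h(\y)\le h(\bb)+\ba^\T\N\bb$. Adding them gives
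\begin{equation}\label{chain}
\tfrac12\norm{\ba+\bb}_\N^2=g(\y)+h(\y)\le\tfrac12\norm{\ba}_\N^2+\tfrac12\norm{\bb}_\N^2+2\ba^\T\N\bb .
\end{equation}
Expanding the left side leaves $\ba^\T\N\bb\ge0$.
\end{IEEEproof}

\subsection{Regret Analysis}\label{secmain}
We now apply the LMI twice: to the gap between the state and its fixed point, and to the gap between consecutive fixed points.

\begin{theorem}\label{main}
Let Assumption~\ref{a1} hold, and consider a GGT algorithm with fixed points \eqref{fixed} that satisfies \eqref{lmi} for some $\rho\in(0,1)$, $\bP\succ0$, and $\lambda\ge0$. Then, for every $K\ge1$,
\begin{align}
\Reg^K&\le\kappa\big((1-\rho)\varepsilon_1^2+W_{K,2}\big),\qquad
\kappa:=\frac{L\rho^2}{2n\lambda_{\min}(\bP)(1-\rho)^2},\label{regsq}\\
W_{K,2}&\le\frac{\lambda\norm{\bS}}{1-\rho^2}\big(nC_{K,2}+D_{K,2}\big).\label{wsq}
\end{align}
In particular, $\Reg^K=\cO(1+C_{K,2}+D_{K,2})$.
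\end{theorem}
\begin{IEEEproof}
Take $\e=\z^k-\z^{k,\star}$ and $\bv=\nab^k-\nab^{k,\star}$. By \eqref{state} and \eqref{fixed}, we have $\F\e=\zero$, $\A\e+\B\bv=\z^{k+1}-\z^{k,\star}$, and $\C\e=\ux^k-\ux^{k,\star}$. Lemma~\ref{coco} gives $q(\C\e,\bv)\ge0$, so \eqref{lmi} yields
\begin{equation}\label{contract}
\norm{\z^{k+1}-\z^{k,\star}}_\bP^2\le\rho^2\varepsilon_k^2 .
\end{equation}
The first block of $\z^{k+1}-\z^{k,\star}$ is $\ux^k-\ux^{k,\star}$. Hence, by \eqref{smooth},
\[
\Reg^K\le\frac{L}{2n}\sum_{k=1}^K\norm{\ux^k-\ux^{k,\star}}^2
\le\frac{L\rho^2}{2n\lambda_{\min}(\bP)}\sum_{k=1}^K\varepsilon_k^2 .
\]
For $k\ge2$, convexity of $\norm{\cdot}_\bP^2$ with weights $\rho$ and $1-\rho$, followed by \eqref{contract}, gives
\begin{equation}\label{rec}
\varepsilon_k^2\le\frac{\norm{\z^k-\z^{k-1,\star}}_\bP^2}{\rho}+\frac{\norm{\z^{k,\star}-\z^{k-1,\star}}_\bP^2}{1-\rho}
\le\rho\,\varepsilon_{k-1}^2+\frac{\norm{\z^{k,\star}-\z^{k-1,\star}}_\bP^2}{1-\rho}.
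\end{equation}
Summing over $2\le k\le K$ gives $(1-\rho)\sum_{k=1}^K\varepsilon_k^2\le\varepsilon_1^2+W_{K,2}/(1-\rho)$, which proves \eqref{regsq}.

Now take $\e=\z^{k,\star}-\z^{k-1,\star}$ and $\bv=\nab^{k,\star}-\nab^{k-1,\star}$. By \eqref{fixed}, we have $\F\e=\zero$, $\A\e+\B\bv=\e$, and $\C\e=\ux^{k,\star}-\ux^{k-1,\star}$. So \eqref{lmi} becomes
\begin{equation}\label{drift}
(1-\rho^2)\norm{\e}_\bP^2\le-\lambda\,q(\C\e,\bv)
\le\lambda\norm{\bS}\big(n\norm{\x^{k,\star}-\x^{k-1,\star}}^2+\norm{\nab^{k,\star}-\nab^{k-1,\star}}^2\big),
\end{equation}
and summing over $k$ proves \eqref{wsq}.
\end{IEEEproof}

Under Assumptions~\ref{a2} and \ref{a3}, inequality \eqref{drift} also shows that the steps $\norm{\z^{k,\star}-\z^{k-1,\star}}_\bP$ are bounded. As in \cite{ggt}, let $\sigma$ be any upper bound on them. The rest of the main result is now immediate.

\begin{corollary}\label{final}
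In the setting of Theorem~\ref{main}, let Assumptions~\ref{a2} and \ref{a3} hold as well. Then
\begin{equation}\label{reglin}
\Reg^K\le\kappa\big((1-\rho)\varepsilon_1^2+\sigma W_K\big),
\end{equation}
and $\Reg^K=\cO(1+\min\{C_K+D_K,\;C_{K,2}+D_{K,2}\})$, with a constant independent of $K$.
\end{corollary}
\begin{IEEEproof}
Bounding one factor of each square gives $W_{K,2}\le\sigma W_K$, $C_{K,2}\le\sigma_1C_K$, and $D_{K,2}\le\sqrt n\,\sigma_2D_K$. Substitute these into \eqref{regsq} and \eqref{wsq}.
\end{IEEEproof}

This proves \eqref{goal} for every variant in Table~\ref{tabvar}, and for any other GGT algorithm with fixed points \eqref{fixed}, whenever the LMI is feasible. It also shows that, for fixed $n$, $\sigma_1$, and $\sigma_2$, the minimum in \eqref{goal} always has the order of its second entry.

The explicit constants are retained as well. The bound of \cite[Theorem 2]{ggt} is
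\[
\frac{2L\rho^2}{n\lambda_{\min}(\bP)(1-\rho^2)^2}\big(\varepsilon_1^2+W_{K,2}\big)
=\frac{4\kappa}{(1+\rho)^2}\big(\varepsilon_1^2+W_{K,2}\big),
\]
which is at least the right side of \eqref{regsq} because $\rho<1$. The bound of \cite[Theorem 3]{ggt} is printed as
\begin{equation}\label{printed}
\Reg^K\le\frac{L\sigma\rho^2}{\lambda_{\min}(\bP)(1-\rho)^2}(\varepsilon_1+W_K)=2n\kappa\sigma(\varepsilon_1+W_K).
\end{equation}
It follows from \eqref{reglin} whenever $(1-\rho)\varepsilon_1\le2n\sigma$. Some such restriction is necessary, since for $\sigma=0$ it would promise zero regret from any starting point; the Appendix gives a counterexample. The gradient bound used in \cite{ggt} contains a maximum involving $\varepsilon_1$, which is dropped in the last step of that proof. Keeping it replaces $\sigma$ in \eqref{printed} by $\bar\sigma=\max\{\sigma,(1-\rho)\varepsilon_1\}$. The right side of \eqref{reglin} is at most $\kappa\bar\sigma(\varepsilon_1+W_K)$, so Corollary~\ref{final} implies the corrected statement in all cases.

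\subsection{Optimized GGT}
The parameters of oGGT are chosen in \cite{ggt} by minimizing $\rho^2\,\mathrm{cond}(\bP)/(1-\rho)^2$ subject to the LMI. This criterion can be read off from \eqref{regsq}. The fixed points in Table~\ref{tabvar} contain at most two copies of $\ux^{k,\star}$ and one of $\nab^{k,\star}$, so $W_{K,2}\le\lambda_{\max}(\bP)(2nC_{K,2}+D_{K,2})$. Therefore
\[
\Reg^K\le\frac{L\rho^2\,\mathrm{cond}(\bP)}{(1-\rho)^2}\left(C_{K,2}+\frac{D_{K,2}+\norm{\z^1-\z^{1,\star}}^2}{2n}\right).
\]
Under Assumptions~\ref{a2} and \ref{a3}, one may again replace $C_{K,2}$ by $\sigma_1C_K$ and $D_{K,2}$ by $\sqrt n\,\sigma_2D_K$. The same criterion thus serves both entries of the minimum.

\section{Conclusion}\label{secconc}
The regret guarantee of GGT follows from one convexity inequality, two substitutions into the LMI, and one scalar recursion. The path-length bound is a consequence of the squared one, so the uniform estimates on the tracking error and the gradients can be dispensed with. As in \cite{ggt}, feasibility of the LMI remains a hypothesis, to be checked for the network and the step sizes at hand.

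\appendix[The initialization term cannot be dropped]
We give an instance that meets all the hypotheses and violates \eqref{printed}. Let $n=d=1$, $\M_1=\frac12$, and $L_1=\frac32$. Take the tracking row of Table~\ref{tabvar} with $\W=1$ and $(\eta_1,\eta_2,\eta_3,\eta_4)=(1,0,1,0)$, which is D-GE with unit step size.

Let $\e=(e_1,e_2,e_3)$ satisfy $\F\e=e_2+e_3=0$, let $v\in\Rn$, and write $y=\C\e=e_1+e_2$. Then $\A\e+\B v=(y,-v,v)$ and $q(y,v)=\frac12y^2-2(v-y)^2$. With $\bP=\I+12\C^\T\C$ and $\lambda=8$,
\[
\norm{\A\e+\B v}_\bP^2+\lambda\,q(y,v)=5y^2+2v^2-4(v-y)^2=9y^2-2(v-2y)^2\le\tfrac34\norm{\e}_\bP^2 .
\]
So \eqref{lmi} holds with $\rho^2=\frac34$.

Now let $f_1^k(x)=x^2/4$ for all $k\ge0$, and start from $x^0=2$ and $s^0=-1$, so that $\F\z^1=0$. The fixed point is $\zero$ in every round, so we may take $\sigma=0$, and the right side of \eqref{printed} vanishes. However, $x^1=1$, and hence $\Reg^K\ge\frac14$ for every $K\ge1$.

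\end{document}
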